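\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\fBR}{f_{\mathrm{BR}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathop{\rm supp}}

\title{Tight Approximation Guarantees for the\\ Non-zero-sum Stackelberg Budget Allocation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stackelberg budget allocation game, a market leader commits to a random choice of $k_L$ advertising media, and a competitor answers with $k_F$ media.
For constant $k_F$, Hatano et al.\ approximated the leader's equilibrium utility within a factor of $1-1/e-\epsilon$, up to an additive error that can exceed the optimum.
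We strengthen this result in two ways.
For arbitrary instances with constant $k_F$, we attain the factor $1-1/e$ with a smaller additive error.
For \emph{loyal} customers, who are no easier to attract once the leader has acquired them, we remove both the additive error and the restriction on $k_F$.
The resulting ratio is $\min\{1/2,\,1-e^{-k_L/(k_L+k_F)}\}-\epsilon$, and it is $1/2-\epsilon$ for constant $k_F$.
Unless $\mathrm{P}=\mathrm{NP}$, these guarantees are best possible for deterministic polynomial-time algorithms: neither coefficient of the first can be improved, and the ratios for loyal customers are tight for every fixed proportion between the budgets and for every fixed $k_F\ge1$, respectively.
\end{abstract}

\section{Introduction}
A basic task in \emph{computational advertising} is to decide which media should carry an advertisement.
The \emph{bipartite influence model} of Alon \emph{et al.}~\cite{AGT} describes this task by a graph between media and customers, in which each edge has a probability that the medium activates the customer.

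Hatano \emph{et al.}~\cite{HKKSKK} added a competitor to the model.
In their \emph{Stackelberg budget allocation game}, a \emph{leader} commits to a distribution over sets of at most $k_L$ media.
A \emph{follower} then selects at most $k_F$ media, which attract both unclaimed customers and customers of the leader.
The goal is to approach the leader's utility $\OPT$ in a strong Stackelberg equilibrium.
Their approximation theorem gives, for constant $k_F$, a polynomial-time algorithm whose utility is at least
\begin{equation}\label{eq:old}
(1-1/e-\epsilon)\OPT-(1-1/e)\epsilon_2+\epsilon_1-(1/e+\epsilon)C.
\end{equation}
Here $C$ is the largest expected number of customers that the follower could activate alone.
The terms $\epsilon_1,\epsilon_2\in[0,C]$ are the expected numbers of unclaimed customers that he gains at the computed solution and at the equilibrium, respectively.

This guarantee has two limitations.
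The bound \eqref{eq:old} can be negative when the competitor is strong, and the running time is exponential in $k_F$.
Both come from the best-response constraint: a small change in the leader's strategy may cause a very different response, and computing a response is NP-hard.

In this paper, we determine how far the two limitations can be removed.
All algorithms are deterministic, and all lower bounds assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{itemize}
\item For arbitrary instances with constant $k_F$, we give a polynomial-time algorithm whose utility is at least
\[
(1-1/e)(\OPT-\epsilon_2)+\max\{0,\ \epsilon_1-C/e\},
\]
where $\epsilon_1$ refers to its own output (Theorem~\ref{thm:general}).
Thus $C$ no longer causes any loss.
Neither the coefficient of $\OPT$ nor that of $\epsilon_2$ can be improved, already for $k_F=1$ (Theorem~\ref{thm:hard-general}).
If $k_F$ is part of the input, no guarantee $\alpha\OPT-\gamma C$ with constants $\alpha>0$ and $\gamma\ge0$ is possible (Theorem~\ref{thm:hard-unbounded}).

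\item Our main result concerns \emph{loyal} customers: on each edge, the probability of taking a customer from the leader is at most the probability of activating an unclaimed one.
For all budgets, we obtain in polynomial time the purely multiplicative ratio $(1-\epsilon)\rho(\theta)$, where
\begin{equation}\label{eq:rho}
\theta=\frac{k_L}{k_L+k_F},\qquad \rho(\theta)=\min\Bigl\{\frac12,\ 1-e^{-\theta}\Bigr\}
\end{equation}
(Theorem~\ref{thm:loyal}).
For equal budgets, $\rho(\theta)\approx0.393$.
The algorithm never computes a best response, and its guarantee holds against every action of the follower.
For constant $k_F$, we obtain $1/2-\epsilon$ whatever $k_L$ is (Corollary~\ref{cor:half}).

\item For loyal customers, the constant $\rho(\theta)$ is optimal for every rational $\theta\in(0,1)$, and $1/2$ is optimal for every fixed $k_F\ge1$ (Theorem~\ref{thm:hard-loyal}).
If loyalty may be violated by a factor $1+\delta$, for any fixed $\delta>0$, then no constant ratio is possible even for $k_F=1$ (Theorem~\ref{thm:hard-general}).
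\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} collects notation and known tools.
Section~\ref{sec:model} defines the game and proves the lower bounds.
The algorithms for general and for loyal customers appear in Sections~\ref{sec:gen} and~\ref{sec:loyal}, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
The closest work is that of Hatano \emph{et al.}~\cite{HKKSKK}, and we know of no later improvement of \eqref{eq:old}.
They pass to a zero-sum game with the same best responses and apply the max-min algorithm of Kawase and Sumita~\cite{KS}.
We reuse their zero-sum game in Section~\ref{sec:gen}.
They also observed that the barrier $1-1/e$ for maximum coverage~\cite{Feige} applies when $k_F=0$, proved that evaluating a strategy of the leader is NP-hard for unbounded $k_F$, and gave an exact algorithm for constant $k_F$ when each customer has a single neighbor.

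Zero-sum games with submodular utilities were studied by Wilder~\cite{Wilder} and by Wilder and Vorobeychik~\cite{WV}.
Blum \emph{et al.}~\cite{BHHS} showed that large general-sum Stackelberg games can be hard to approximate even when best responses are easy.
Recent work applies linear programming (LP) relaxations to other leader--follower problems, including randomized vertex-coverage interdiction~\cite{WW} and robotaxi assignment~\cite{CKRSS}.
The utilities in these works differ from ours.

Several of our tools are borrowed.
We round by the pipage method of Ageev and Sviridenko~\cite{AS}, in the randomized form of Srinivasan~\cite{Srinivasan}.
The concave function $1-e^{-t}$ was used as an objective for coverage by Dughmi \emph{et al.}~\cite{DRY}, and truncation is a familiar device in robust submodular optimization~\cite{KMGG}.
The lower bound $1-e^{-\theta}$ combines Feige's reduction~\cite{Feige,EFS} with the pruning of a self-reduction tree, a technique used in the study of membership comparability~\cite{AA,BKS,Ogihara}.
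Our contribution is to compare a truncated LP with the \emph{total} utility of both players, which eliminates the follower's optimization problem, and to construct games showing that this comparison gives the optimal ratio.

\section{Preliminary}\label{sec:pre}
We write $[k]=\{1,\dots,k\}$ and identify sets with their characteristic vectors.

\subsection{Bipartite influence model}
Let $U$ be a set of $n$ media, $V$ a set of $m$ customers, and $E\subseteq U\times V$ a set of edges.
Each edge has a rational probability $p_{uv}$, and we put $p_{uv}=0$ for $uv\notin E$.
An allocation $z\in\{0,1\}^U$ activates $v$ with probability
\[
\textstyle P_v(z)=1-\prod_{u\in U}(1-p_{uv}z_u).
\]
For a distribution $x$ over allocations, let $P_v(x)=\E_{z\sim x}[P_v(z)]$.
For $r\in[0,1]^U$, let $\ell_v(r)=\sum_{u\in U}p_{uv}r_u$.

\subsection{Two results from complexity theory}
The first result is an extension of Feige's theorem~\cite{Feige}.

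\begin{theorem}[{Ezra \emph{et al.}~\cite[Proposition~3.2]{EFS}}]\label{thm:gap}
For every constant $\epsilon\in(0,1/e)$, there is a polynomial-time reduction that maps a CNF formula $\psi$ to positive integers $k,\sigma$ and a family of $\sigma$-element subsets of a $k\sigma$-element ground set, with the following properties.
If $\psi$ is satisfiable, then $k$ of the sets cover the ground set.
Otherwise, for every $j\ge0$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\epsilon$ of it.
\end{theorem}

The statement in~\cite{EFS} bounds $j/k$ by an arbitrary constant.
This suffices, since the bound is trivial for $j/k\ge\ln(1/\epsilon)$.
If $\psi$ is unsatisfiable and we take $L$ disjoint copies of the set system, then by concavity the fraction of all elements covered by any $j$ sets is at most
\begin{equation}\label{eq:copies}
1-e^{-j/(Lk)}+\epsilon.
\end{equation}

\begin{theorem}[\cite{AA,BKS,Ogihara}]\label{thm:mc}
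Suppose that, for some constant $N$, a polynomial-time algorithm maps any CNF formulas $\psi_1,\dots,\psi_N$ to a vector in $\{0,1\}^N$ that differs from the characteristic vector of $\{i\mid\psi_i\text{ is satisfiable}\}$.
Then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\section{Stackelberg budget allocation game}\label{sec:model}
This section recalls the game of~\cite{HKKSKK} and establishes the limits of approximation.

\subsection{Definition}
An instance consists of a bipartite influence model, positive integer budgets $k_L,k_F$, and a rational \emph{recapture probability} $p_{F,uv}$ for each edge, with $p_{F,uv}=0$ for $uv\notin E$.
We call $(p_{uv},p_{F,uv})$ the \emph{label} of $uv$, and we denote the size of the instance by $\Lambda$.
Let $S_L$ and $D_F$ be the families of sets of at most $k_L$ and at most $k_F$ media, and let $D_L$ be the set of distributions over $S_L$.
Put $P_{F,v}(y)=1-\prod_{u}(1-p_{F,uv}y_u)$.
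For $x\in D_L$ and $y\in D_F$, the utilities of the leader and the follower are
\begin{align*}
f(x,y)&=\textstyle\sum_{v}P_v(x)\bigl(1-P_{F,v}(y)\bigr),\\
g(x,y)&=\textstyle\sum_{v}\bigl(P_v(x)P_{F,v}(y)+(1-P_v(x))P_v(y)\bigr).
\end{align*}
Let $\BR(x)$ be the set of maximizers of $g(x,\cdot)$, and define
\[
\fBR(x)=\max_{y\in\BR(x)}f(x,y),\qquad \OPT=\max_{x\in D_L}\fBR(x).
\]
A \emph{strong Stackelberg equilibrium} is a pair $(x^*,y^*)$ with $y^*\in\BR(x^*)$ and $f(x^*,y^*)=\OPT$.
We fix an arbitrary one and write
\[
\nu(x,y)=\sum_v(1-P_v(x))P_v(y),\qquad \epsilon_2=\nu(x^*,y^*),\qquad C=\max_{y\in D_F}\sum_vP_v(y).
\]
Then $0\le\nu(x,y)\le C$, and
\begin{equation}\label{eq:sum}
\textstyle f(x,y)+g(x,y)=\sum_vP_v(x)+\nu(x,y).
\end{equation}

An \emph{$(\alpha,\beta)$-approximation algorithm} is a deterministic algorithm that outputs $x\in D_L$, as a list of pure strategies with rational probabilities, such that $\fBR(x)\ge\alpha\OPT-\beta$.
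When $\beta=0$, we speak of an \emph{$\alpha$-approximation algorithm}.
For constant $k_F$, enumeration yields $\fBR(x)$ and a response attaining it in polynomial time, so this agrees with the notion in~\cite{HKKSKK}.

\begin{definition}
The customers are \emph{loyal} if $p_{F,uv}\le p_{uv}$ for every $uv\in E$.
\end{definition}

The bound \eqref{eq:old} can be vacuous even for loyal customers.

\begin{example}
Take two media with $2M$ and $M$ private customers, respectively.
Let all labels be $(1,1)$, and let $k_L=2$ and $k_F=1$.
The follower always selects the first medium, so $\OPT=M$ and $C=2M$.
Selecting both media is optimal for the leader and gives $\epsilon_1=\epsilon_2=0$.
Even for this solution, \eqref{eq:old} is below $(1-3/e)M<0$.
\end{example}

\subsection{Hardness}
Our first construction forces the leader to solve set cover in order to prevent a harmful response.
It is NP-hard to distinguish set systems on a ground set $W$ that have a cover by $k$ sets (\emph{yes-instances}) from those that have no cover by at most $k+2$ sets (\emph{no-instances}).
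This follows by taking three disjoint copies of a set cover instance.

Let $w=|W|$, and take integers $M>w$ and $d\ge1$.
We build two games, of types I and II, with $k_L=k+2$ and $k_F=1$.
The media are the given sets and three further media $u_0,u_1,u_2$.
The customers are $W$, a set $A$ of size $M$, and a set $B$ of size $dM$.
The edges and their labels are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
Medium & Customers & Type I & Type II\\
\midrule
a given set & its elements & $(1,0)$ & $(1,0)$\\
$u_2$ & $W$ & $(1/2,0)$ & $(1/2,0)$\\
$u_0$, $u_2$ & $A$ & $(1,1)$ & $(1,1)$\\
$u_1$ & $B$ & $(1/d,1/d)$ & $(1,1)$\\
$u_2$ & $B$ & no edge & $(1-1/d,1)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:switch}
For a yes-instance, $\OPT\ge(2-1/d)M+w$ in type I, and $\OPT\ge M+w$ in type II.
For a no-instance, $\OPT\le M+w$ in type I, and $\OPT\le w$ in type II.
\end{lemma}
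\begin{proof}
Let $H=M$ in type I and $H=dM$ in type II.
For every $x$, we have $g(x,\{u_1\})=H$, and every response other than $\{u_1\}$ and $\{u_2\}$ earns at most $M\le H$.
Moreover,
\[
g(x,\{u_2\})=H+\frac12\sum_{v\in W}(1-P_v(x))+
\begin{cases}0&\text{in type I},\\ \frac1d\sum_{v\in B}P_v(x)&\text{in type II}.\end{cases}
\]
For a yes-instance, let the leader select a cover and $u_0$, and in type I also $u_1$.
Then $\{u_1\}$ is a best response.
Against it she keeps $W\cup A$, and in type I also $(1-1/d)M$ customers of $B$ in expectation.

For a no-instance, every $z\in S_L$ has $P_v(z)\le1/2$ for some $v\in W$.
Hence $\{u_2\}$ is the unique best response to every $x$, and the leader loses all of $A$.
In type II she also loses all of $B$.
In type I she activates at most $M$ customers of $B$ in expectation.
\end{proof}

\begin{theorem}\label{thm:hard-general}
Assume $\mathrm{P}\ne\mathrm{NP}$, and consider instances with $k_F=1$.
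\begin{enumerate}
\item[(a)] If there is a polynomial-time $(\alpha,\gamma C)$-approximation algorithm with constants $\alpha>0$ and $\gamma\ge0$, then $\alpha\le1-1/e$ and $\gamma\ge\alpha$.
\item[(b)] For all constants $\delta,\eta\in(0,1)$, there is no polynomial-time $m^{\eta-1}$-approximation algorithm, even if $p_{F,uv}\le(1+\delta)p_{uv}$ on every edge.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $k_F=1$, we can evaluate $\fBR$ at the output of an algorithm.
It therefore suffices to show that this value separates the two cases of an NP-hard problem.

(a) Suppose that $\gamma<\alpha$.
Use type II with $d=1$ and $M>w/(\alpha-\gamma)$.
Then $C=M+w/2$.
For a yes-instance, the output has value at least $(\alpha-\gamma)(M+w)>w$.
For a no-instance, its value is at most $w$.

Suppose next that $\alpha>1-1/e$.
Choose constants $\epsilon\in(0,1/e)$ and $L$ with $\alpha-\gamma/L>1-1/e+\epsilon$.
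Take $L$ copies of the system in Theorem~\ref{thm:gap}, with sets as media, elements as customers, labels $(1,0)$, and $k_L=Lk$.
Then $C=\sigma$, and $\fBR(x)$ is the expected number of covered elements.
If $\psi$ is satisfiable, the output has value at least $(\alpha-\gamma/L)Lk\sigma$.
Otherwise its value is at most $(1-1/e+\epsilon)Lk\sigma$ by \eqref{eq:copies}.

(b) Use type II with a constant $d\ge2$ such that $d/(d-1)\le1+\delta$, and with a polynomially bounded $M$ such that $M^\eta>(d+2)w$.
We have $M\le m\le(d+2)M$.
For a yes-instance, the output thus has value at least $m^{\eta-1}M\ge M^\eta/(d+2)>w$.
For a no-instance, its value is at most $w$.
\end{proof}

When $k_F$ is unbounded, the follower can solve problems that a polynomial-time leader cannot.
The next two reductions exploit this through a common gadget.
For a CNF formula $\Psi$ with $h$ variables, the \emph{formula gadget} has one medium for each of the $2h$ literals.
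For each variable and each clause, it has a group of customers called \emph{guards}.
The guards of a variable are adjacent to its two literals, and the guards of a clause are adjacent to the literals in it.
At least $h$ literals are needed to reach all groups, and $h$ literals do so if and only if they form a satisfying assignment.

\begin{lemma}\label{lem:blocks}
Let $\theta\in(0,1)$ be rational, and let $\alpha>1-e^{-\theta}$ be a constant.
Suppose that there is a polynomial-time $\alpha$-approximation algorithm for instances with $k_L/(k_L+k_F)=\theta$ in which all labels are $(1,1)$.
Then $\mathrm{P}=\mathrm{NP}$.
\end{lemma}
\begin{proof}
Write $\theta=a/N$ with integers $1\le a<N$.
Let $\mathcal I$ be the family of $a$-element subsets of $[N]$, and let $J=|\mathcal I|\ge2$.
Choose rationals $\epsilon\in(0,1/e)$ and $\alpha_0$ with $1-e^{-\theta}+2\epsilon\le\alpha_0<\alpha$.

Let $\psi$ be a CNF formula, and call a partial assignment \emph{good} if it extends to a satisfying assignment of $\psi$.
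We describe a polynomial-time procedure that receives $J$ partial assignments $(\pi_I)_{I\in\mathcal I}$.
It either correctly declares $\psi$ satisfiable, or it returns an index $I_0$ such that
\begin{equation}\label{eq:prune}
\text{if some $\pi_I$ is good, then some $\pi_I$ with $I\ne I_0$ is good.}
\end{equation}
Such a procedure decides satisfiability in polynomial time.
Start with a list containing the empty assignment.
For each variable in turn, extend all members in both ways, and use the procedure to delete members until fewer than $J$ remain.
Accept if the procedure ever declares $\psi$ satisfiable, or if the final list contains a satisfying assignment.
By \eqref{eq:prune}, every satisfiable $\psi$ is accepted.

\smallskip\noindent\emph{The game.}
Introduce variables $\xi_1,\dots,\xi_N$.
Let $\Psi$ assert that $\psi$ holds, that $I=\{i\mid\xi_i\text{ is true}\}$ belongs to $\mathcal I$, and that the assignment extends $\pi_I$.
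Since $N$ is constant, $\Psi$ can be written as a CNF formula of polynomial size.
It is satisfiable if and only if some $\pi_I$ is good.
Add unused variables so that it has $h=(N-a)h'$ variables for an integer $h'$.
Apply Theorem~\ref{thm:gap} to $\psi$, and put $L=\lceil h'/\epsilon\rceil$ and $K=Lk$.

The game has $N$ \emph{blocks}, each made of $L$ disjoint copies of the set system.
Every element gives two customers, a \emph{main customer} and a \emph{marker}.
Every set is a medium adjacent to both customers of each of its elements.
Thus a block has $K\sigma$ customers of each kind.
We add the formula gadget of $\Psi$ with $h\sigma+1$ guards per group, and join the positive literal $\xi_i$ to all markers of block $i$.
All labels are $(1,1)$, and
\[
k_L=a(K+h'),\qquad k_F=(N-a)(K+h')=(N-a)K+h.
\]
Hence $k_L/(k_L+k_F)=\theta$.
Note that $g(x,y)$ is the number of customers adjacent to $y$, so $\BR(x)$ does not depend on $x$.

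\smallskip\noindent\emph{Best responses.}
Suppose that some $\pi_I$ is good.
We claim that, for every best response, there is a good $\pi_I$ such that the customers not reached by the response are exactly the main customers of the blocks in $I$.

Let $Z$ be the total number of guards and markers.
Since $\psi$ is satisfiable, each block can be covered by $K$ sets.
A satisfying assignment of $\Psi$, together with covers of the $N-a$ blocks whose $\xi_i$ is false, reaches $Z+(N-a)K\sigma$ customers.
A response that misses a group of guards reaches at most
\[
Z-(h\sigma+1)+k_F\sigma=Z+(N-a)K\sigma-1
\]
customers.
A best response therefore reaches all guards.
It then contains at least $h$ literals and at most $(N-a)K$ sets, and each set reaches only $\sigma$ main customers.
To reach $Z+(N-a)K\sigma$ customers, it must contain exactly $(N-a)K$ sets and reach every marker.
So it has exactly $h$ literals, and these satisfy $\Psi$.
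Let $I$ index the true variables $\xi_i$; then $\pi_I$ is good.
Reaching the markers of a block outside $I$ takes at least $K$ sets and also reaches all its main customers.
This uses up all the sets, which proves the claim.

In particular, $\OPT\ge aK\sigma$: the leader can fix one best response and cover the corresponding $a$ blocks with $aK\le k_L$ sets.

\smallskip\noindent\emph{The procedure.}
Run the assumed algorithm on the game and obtain $x$.
Let $\mu_i$ be the expected fraction of the main customers of block $i$ that $x$ activates.
We have $k_L/(NK)\le\theta+\epsilon$.
If $\psi$ is unsatisfiable, \eqref{eq:copies} applied to all $NL$ copies gives
\[
\frac1N\sum_{i\in[N]}\mu_i\le1-e^{-\theta-\epsilon}+\epsilon\le\alpha_0.
\]
So we declare $\psi$ satisfiable if this average exceeds $\alpha_0$.
Otherwise we return the set $I_0$ of $a$ indices with the smallest values $\mu_i$, which satisfies $\sum_{i\in I_0}\mu_i\le\alpha_0a$.
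If some $\pi_I$ is good, the claim provides a good $\pi_I$ with
\[
K\sigma\sum_{i\in I}\mu_i=\fBR(x)\ge\alpha\OPT\ge\alpha aK\sigma.
\]
As $\alpha>\alpha_0$, we have $I\ne I_0$, and \eqref{eq:prune} holds.
\end{proof}

\begin{theorem}\label{thm:hard-loyal}
Assume $\mathrm{P}\ne\mathrm{NP}$, let $\epsilon>0$, and consider instances with loyal customers.
\begin{enumerate}
\item[(a)] For every fixed $k_F\ge1$, there is no polynomial-time $(1/2+\epsilon)$-approximation algorithm.
\item[(b)] For every rational $\theta\in(0,1)$, there is no polynomial-time $(\rho(\theta)+\epsilon)$-approximation algorithm for instances with $k_L/(k_L+k_F)=\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The customers of a type I game are loyal.
If $d$ and $M/w$ are sufficiently large constants, then $(1/2+\epsilon)(2-1/d)M>M+w$.
Lemma~\ref{lem:switch} thus proves (a) for $k_F=1$.

To increase the follower's budget to $k_F$, let $m_0$ be the number of customers, and add $k_F-1$ media, each with $m_0+1$ private customers and labels $(1,1)$.
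Each new medium is worth more to the follower than all old customers together.
Hence a best response consists of all new media and a best response in the old game, and the leader keeps no new customer.
The value $\fBR(x)$ therefore equals the value in the old game of $x$ with the new media deleted.
In particular, it can still be computed in polynomial time, and $\OPT$ is unchanged.
This proves (a).

For (b), write $\theta=a/N$.
Adding a new element and its singleton to the set system, and increasing $k$ by one, preserves yes- and no-instances.
We may thus assume that $a$ divides $k_L=k+2$, and then increase $k_F$ to $(N-a)k_L/a$ as above.
This excludes the ratio $1/2+\epsilon$.
Lemma~\ref{lem:blocks} excludes the ratio $1-e^{-\theta}+\epsilon$.
\end{proof}

Finally, without loyalty, no guarantee of the form \eqref{eq:old} extends to unbounded $k_F$.

\begin{theorem}\label{thm:hard-unbounded}
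Let $\alpha>0$ and $\gamma\ge0$ be constants.
If $k_F$ is part of the input, there is no polynomial-time $(\alpha,\gamma C)$-approximation algorithm unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Suppose that there is one, and fix an integer $N>4/\alpha$.
Take CNF formulas $\psi_1,\dots,\psi_N$, renamed to have disjoint variables.
Form $\Psi$ by adding a new literal $\neg\xi_i$ to every clause of $\psi_i$ and taking the conjunction.
Let $\Psi$ have $h$ variables and $c$ clauses, and take a polynomially bounded integer $\sigma\ge\max\{h+c,\,2(\gamma+1)h/\alpha\}$.

Use the formula gadget of $\Psi$ with $\sigma^2$ guards per group and labels $(0,1)$.
Split each group into $\sigma$ batches of size $\sigma$, and join each batch to a medium of its own by edges labeled $(1,0)$.
For each $i\in[N]$, add a block of $\sigma^2$ customers.
Each of them is joined to a medium of its own with label $(1,0)$, and to the literal $\xi_i$ with label $(0,1)$.
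Put $k_F=h$ and $k_L=\sigma^2+(h+c)\sigma\le2\sigma^2$.
Then $C\le h\sigma$.

Let $x$ be the output of the algorithm, and let $j$ be a block in which $x$ activates the fewest customers in expectation.
This number is at most $k_L/N<\alpha\sigma^2/2$.
We show that $\psi_j$ cannot be the only unsatisfiable formula.
This excludes one characteristic vector, so Theorem~\ref{thm:mc} completes the proof.

Suppose that $\psi_j$ is the only unsatisfiable formula.
The leader can activate all guards and all of block $j$.
A response either recaptures nobody from some group of guards, or it is a satisfying assignment of $\Psi$ and so recaptures nobody from block $j$.
Hence $\OPT\ge\sigma^2$.

On the other hand, $\Psi$ has a satisfying assignment $y_0$ with $\xi_i$ true for all $i\ne j$, and $f(x,y_0)<\alpha\sigma^2/2$.
For $y\in\BR(x)$, identity \eqref{eq:sum} and $g(x,y)\ge g(x,y_0)$ give $f(x,y)\le f(x,y_0)+C$.
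Thus $\alpha\sigma^2-\gamma C\le\fBR(x)<\alpha\sigma^2/2+C$.
This implies $\alpha\sigma/2<(\gamma+1)h$, contrary to the choice of $\sigma$.
\end{proof}

\section{Algorithm for general customers}\label{sec:gen}
In~\cite{HKKSKK}, the utility of a zero-sum game is shifted by $C$ to make it nonnegative, and the approximation loses a fraction of the shift.
We avoid this loss by approximating each customer's activation probability separately.

\subsection{Rounding a fractional allocation}
Let $Q=\{r\in[0,1]^U\mid\sum_ur_u\le k_L\}$.
The next lemma is pipage rounding~\cite{AS,Srinivasan}, arranged to produce an explicit distribution.

\begin{lemma}\label{lem:round}
Given a rational $r\in Q$, one can compute in polynomial time a strategy $x\in D_L$ such that $|\supp(x)|\le m+1$ and $P_v(x)\ge1-e^{-\ell_v(r)}$ for every $v\in V$.
\end{lemma}
\begin{proof}
For $s\in[0,1]^U$, let $F_v(s)=1-\prod_u(1-p_{uv}s_u)$.
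Then $F_v(s)\ge1-e^{-\ell_v(s)}$, and $F_v=P_v$ on integral vectors.
By increasing coordinates, we may assume that $\sum_ur_u=\min\{k_L,n\}$.
Let $D$ be a common denominator of the coordinates of $r$.

We maintain a list of at most $m+1$ vectors $s^i\in Q$, each with the same coordinate sum as $r$ and with coordinates in $\frac1D\mathbb Z$, such that the system
\begin{equation}\label{eq:mix}
\textstyle\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_iF_v(s^i)\ge F_v(r)\quad(v\in V)
\end{equation}
is feasible.
Initially the list consists of $r$.

A nonintegral vector $s$ in the list has two fractional coordinates $u,u'$, because its coordinate sum is an integer.
Add $t$ to $s_u$ and subtract $t$ from $s_{u'}$.
Each $F_v$ becomes a polynomial in $t$ of degree at most two, and the coefficient of $t^2$ is
\[
\textstyle p_{uv}\,p_{u'v}\prod_{u''\ne u,u'}(1-p_{u''v}s_{u''})\ge0.
\]
So every $F_v$ is convex on the segment in which this line meets $[0,1]^U$.
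Replacing $s$ by the two endpoints of the segment therefore keeps \eqref{eq:mix} feasible.
Both endpoints have coordinates in $\frac1D\mathbb Z$ and fewer fractional coordinates than $s$.

In one round, we replace every nonintegral vector in this way, compute a vertex of the polytope \eqref{eq:mix}, and discard the vectors of weight zero.
A vertex has at most $m+1$ positive entries.
All coefficients have polynomial bit length, since $D$ never changes.
After at most $n$ rounds all vectors lie in $S_L$, and the weights define $x$.
\end{proof}

\subsection{Approximation algorithm via LP relaxation}
For $q\in[0,1]^V$ and $y\in D_F$, define
\[
\textstyle\Phi(q,y)=\sum_vq_v(1-P_{F,v}(y))-\sum_v(1-q_v)P_v(y).
\]
For the vector $P(x)=(P_v(x))_{v\in V}$, identity \eqref{eq:sum} gives
\begin{equation}\label{eq:phi}
\textstyle\Phi(P(x),y)=f(x,y)-\nu(x,y)=\sum_vP_v(x)-g(x,y),
\end{equation}
which is the zero-sum utility of~\cite{HKKSKK}.
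Our algorithm finds an optimal solution $(r,q,t)$ of
\begin{equation}\label{eq:lp1}
\begin{array}{rll}
\max&t\\
\text{s.t.}&\Phi(q,y)\ge t&\forall y\in D_F,\\
&0\le q_v\le\min\{1,\ell_v(r)\}&\forall v\in V,\\
&r\in Q,
\end{array}
\end{equation}
and returns the strategy $x'$ obtained from $r$ by Lemma~\ref{lem:round}.

\begin{theorem}\label{thm:general}
For every instance, the algorithm runs in time polynomial in $\Lambda$ and $|D_F|$, and for every $y\in D_F$,
\[
f(x',y)\ge(1-1/e)(\OPT-\epsilon_2)+\max\{0,\ \nu(x',y)-C/e\}.
\]
In particular, for constant $k_F$ it is a polynomial-time $(1-1/e,\beta)$-approximation algorithm with $\beta=(1-1/e)\epsilon_2-\max\{0,\epsilon_1-C/e\}$, where $\epsilon_1=\nu(x',y')$ and $y'\in\BR(x')$.
\end{theorem}
\begin{proof}
The running time follows from the size of \eqref{eq:lp1} and Lemma~\ref{lem:round}.
Let $r^*=\E_{z\sim x^*}[z]\in Q$.
The union bound gives $P_v(x^*)\le\min\{1,\ell_v(r^*)\}$.
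By \eqref{eq:phi}, the function $\Phi(P(x^*),\cdot)$ is minimized at $y^*$, where it equals $\OPT-\epsilon_2$.
Hence $(r^*,P(x^*),\OPT-\epsilon_2)$ is feasible, and $t\ge\OPT-\epsilon_2$.

Put $\alpha=1-1/e$.
Since $q_v\in[0,1]$, we have $P_v(x')\ge1-e^{-q_v}\ge\alpha q_v$ for every $v$.
This gives two bounds.
First,
\[
\textstyle f(x',y)\ge\alpha\sum_vq_v(1-P_{F,v}(y))\ge\alpha\Phi(q,y)\ge\alpha t.
\]
Second, $\Phi(\cdot,y)$ is affine and nondecreasing in each coordinate, and $\Phi(0,y)\ge-C$.
Therefore
\[
f(x',y)-\nu(x',y)\ge\Phi(\alpha q,y)=\alpha\Phi(q,y)+(1-\alpha)\Phi(0,y)\ge\alpha t-C/e.
\]
The larger of the two bounds proves the theorem.
\end{proof}

\begin{corollary}\label{cor:region}
Assume $\mathrm{P}\ne\mathrm{NP}$, and let $\alpha>0$ and $\gamma\ge0$.
A polynomial-time $(\alpha,\gamma\epsilon_2)$-approximation algorithm exists for every fixed $k_F$ if and only if $\alpha\le1-1/e$ and $\gamma\ge\alpha$.
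The same holds with $C$ in place of $\epsilon_2$.
\end{corollary}
\begin{proof}
As $\epsilon_2\le C$, necessity follows from Theorem~\ref{thm:hard-general}(a).
Conversely, if $\alpha\le1-1/e$ and $\gamma\ge\alpha$, then
\[
\fBR(x')\ge(1-1/e)\max\{0,\OPT-\epsilon_2\}\ge\alpha\OPT-\gamma\epsilon_2\ge\alpha\OPT-\gamma C.\qedhere
\]
\end{proof}

\section{Algorithm for loyal customers}\label{sec:loyal}
We now let both budgets be part of the input.
Let $\theta$ and $\rho=\rho(\theta)$ be as in \eqref{eq:rho}.
To cover all instances in one statement, we measure the violation of loyalty by
\[
\Delta=\max_{y\in D_F}\sum_v\max\{0,\ P_{F,v}(y)-P_v(y)\}.
\]
For loyal customers, $\Delta=0$.
The aim of this section is the following theorem.

\begin{theorem}\label{thm:loyal}
Given any instance and $\epsilon\in(0,1)$, one can compute, in time polynomial in $\Lambda$ and $1/\epsilon$, a strategy $x'\in D_L$ such that
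\[
f(x',y)\ge(1-\epsilon)\rho(\theta)(\OPT-\Delta)\qquad\text{for every }y\in D_F.
\]
For loyal customers, this is a $(1-\epsilon)\rho(\theta)$-approximation algorithm.
\end{theorem}

The leader will aim at the customers that \emph{both} players obtain in the equilibrium, but will count at most $\tau\approx\rho$ for any one customer.
We show that the total counted in this way is at least $\tau(\OPT+g(x^*,y^*))$.
Because of the cap, a follower facing loyal customers can remove at most $\tau g(x^*,y^*)$ from this total.
The unknown value $g(x^*,y^*)$ then cancels.

\subsection{Merging the two allocations}
For $z\in S_L$ and $y\in D_F$, let $R_v(z,y)=1-(1-P_v(z))(1-P_v(y))$ be the probability that some player obtains $v$.
By \eqref{eq:sum},
\begin{equation}\label{eq:welfare}
\textstyle f(x,y)+g(x,y)=\E_{z\sim x}\bigl[\sum_vR_v(z,y)\bigr].
\end{equation}
The leader cannot play $z$ and $y$ together, for two reasons: her budget is only $k_L$, and she cannot use a medium twice.
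These account for the two terms in $\rho$.
The next lemma shows that she suffers only the worse of the two losses.

\begin{lemma}\label{lem:merge}
Let $z\in S_L$ and $y\in D_F$, and put $r_u=\min\{1,\theta(z_u+y_u)\}$.
Then $r\in Q$, and $1-e^{-\ell_v(r)}\ge\rho R_v(z,y)$ for every $v\in V$.
\end{lemma}
\begin{proof}
We have $\sum_ur_u\le\theta(k_L+k_F)=k_L$, so $r\in Q$.
Fix $v$, and let $\omega_u=1-(1-p_{uv}z_u)(1-p_{uv}y_u)$.
We first show that every medium $u$ satisfies
\begin{equation}\label{eq:one}
1-e^{-p_{uv}r_u}\ge\rho\,\omega_u.
\end{equation}
Write $p=p_{uv}$.
If $z_u+y_u=0$, both sides vanish.
If $z_u+y_u=1$, then $r_u=\theta$ and $\omega_u=p$, and concavity gives
\[
1-e^{-\theta p}\ge(1-e^{-\theta})p\ge\rho p.
\]
Now let $z_u+y_u=2$, so that $\omega_u=p(2-p)$.
If $\theta<1/2$, then $r_u=2\theta$, and the preceding inequality yields
\[
1-e^{-2\theta p}\ge1-(1-\rho p)^2=\rho p(2-\rho p)\ge\rho\,\omega_u.
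\]
If $\theta\ge1/2$, then $r_u=1$, and $1-e^{-p}\ge p-p^2/2=\omega_u/2\ge\rho\,\omega_u$.
This proves \eqref{eq:one}.

Order the media arbitrarily.
By \eqref{eq:one} and telescoping,
\begin{align*}
1-e^{-\ell_v(r)}&\ge1-\prod_u(1-\rho\,\omega_u)=\sum_u\rho\,\omega_u\prod_{u'<u}(1-\rho\,\omega_{u'})\\
&\ge\rho\sum_u\omega_u\prod_{u'<u}(1-\omega_{u'})=\rho\Bigl(1-\prod_u(1-\omega_u)\Bigr)=\rho R_v(z,y).\qedhere
\end{align*}
\end{proof}

\subsection{Truncated formulation}
Since $g(x^*,y^*)$ may be much larger than $\OPT$, the cancellation described above must be exact.
We therefore replace $1-e^{-t}$ by a rational piecewise linear function and absorb the error in the cap $\tau$.
Let $b=\lceil2/\epsilon\rceil$.
Let $\varphi\colon[0,\infty)\to\mathbb R$ interpolate the points $\bigl(i/b,\,1-(1+1/b)^{-i}\bigr)$, $i=0,\dots,b$, linearly, and let it be constant on $[1,\infty)$.

\begin{lemma}\label{lem:pl}
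The function $\varphi$ is concave, and for all $t\ge0$,
\[
(1-\epsilon/2)\min\{\rho,\,1-e^{-t}\}\le\varphi(t)\le1-e^{-t}.
\]
\end{lemma}
\begin{proof}
The slope on $[i/b,(i+1)/b]$ is $\frac b{b+1}(1+1/b)^{-i}$.
These slopes are positive and decreasing, so $\varphi$ is concave.
Since $(1+1/b)^{-i}\ge e^{-i/b}$, the upper bound holds at the breakpoints.
It then holds everywhere, as $1-e^{-t}$ is concave and increasing.
The same inequality shows that the slope at $t\in(i/b,(i+1)/b)$ is at least $(1-\epsilon/2)e^{-t}$.
Integration gives the lower bound on $[0,1]$.
For $t>1$, we have $\varphi(t)=\varphi(1)\ge(1-\epsilon/2)(1-1/e)\ge(1-\epsilon/2)\rho$.
\end{proof}

Choose a rational $\tau$ with $(1-\epsilon)\rho\le\tau\le(1-\epsilon/2)\rho$.
This takes polynomial time, because $\rho\ge\theta/2$.
Our algorithm finds an optimal solution $(r,q)$ of
\begin{equation}\label{eq:lp2}
\begin{array}{rll}
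\max&\sum_{v\in V}q_v\\
\text{s.t.}&q_v\le\varphi(\ell_v(r))&\forall v\in V,\\
&0\le q_v\le\tau&\forall v\in V,\\
&r\in Q,
\end{array}
\end{equation}
and returns the strategy $x'$ obtained from $r$ by Lemma~\ref{lem:round}.
The function $\varphi$ is the minimum of $b+1$ affine functions, so \eqref{eq:lp2} is an LP of size polynomial in $\Lambda$ and $1/\epsilon$.
Note that the algorithm does not read the recapture probabilities.

\begin{proof}[Proof of Theorem~\ref{thm:loyal}]
Write $g^*=g(x^*,y^*)$.
By \eqref{eq:welfare}, some $z\in\supp(x^*)$ satisfies $\sum_vR_v(z,y^*)\ge\OPT+g^*$.
Let $\hat r\in Q$ be the vector given by Lemma~\ref{lem:merge} for $z$ and $y^*$, and put $\hat q_v=\tau R_v(z,y^*)\in[0,\tau]$.
By Lemmas~\ref{lem:merge} and~\ref{lem:pl},
\[
\varphi(\ell_v(\hat r))\ge(1-\epsilon/2)\rho R_v(z,y^*)\ge\hat q_v.
\]
Hence $(\hat r,\hat q)$ is feasible for \eqref{eq:lp2}, and the optimal solution satisfies
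\begin{equation}\label{eq:total}
\textstyle\sum_vq_v\ge\tau(\OPT+g^*).
\end{equation}

Next, take any $y\in D_F$.
By the definition of $g$, and since $y^*$ is a best response to $x^*$,
\begin{equation}\label{eq:steal}
\sum_vP_{F,v}(y)=g(x^*,y)+\sum_v(1-P_v(x^*))\bigl(P_{F,v}(y)-P_v(y)\bigr)\le g^*+\Delta.
\end{equation}

Lemmas~\ref{lem:round} and~\ref{lem:pl} give $P_v(x')\ge\varphi(\ell_v(r))\ge q_v$.
Using $q_v\le\tau$, \eqref{eq:total}, and \eqref{eq:steal}, we obtain
\[
f(x',y)\ge\sum_vq_v(1-P_{F,v}(y))\ge\sum_vq_v-\tau\sum_vP_{F,v}(y)\ge\tau(\OPT-\Delta).
\]
If $\OPT\ge\Delta$, the theorem follows from $\tau\ge(1-\epsilon)\rho$.
Otherwise it follows from $f\ge0$.
\end{proof}

\begin{corollary}\label{cor:half}
For loyal customers and constant $k_F$, there is a $(1/2-\epsilon)$-approximation algorithm with running time polynomial in $\Lambda$ and $1/\epsilon$.
\end{corollary}
\begin{proof}
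If $k_L\ge3k_F$, then $\theta\ge3/4>\ln2$, so $\rho(\theta)=1/2$ and Theorem~\ref{thm:loyal} applies.
Otherwise both $S_L$ and $D_F$ have polynomial size.
We then find an exact equilibrium by the method of Conitzer and Sandholm~\cite{CS}: for each $y\in D_F$, maximize $f(x,y)$ over $x\in D_L$ subject to the linear constraints $g(x,y)\ge g(x,y')$ for all $y'\in D_F$, and keep the best feasible solution.
\end{proof}

\section{Conclusion}\label{sec:con}
We improved the approximation theorem of Hatano \emph{et al.}\ and proved matching lower bounds for deterministic polynomial-time algorithms, assuming $\mathrm{P}\ne\mathrm{NP}$.
For general customers and constant $k_F$, the guarantee $(1-1/e)(\OPT-\epsilon_2)$ is attainable and has optimal coefficients.
For loyal customers, no additive error is needed: the approximation threshold is $1/2$ for each fixed $k_F\ge1$, and it is $\min\{1/2,1-e^{-\theta}\}$ for each fixed share $\theta$ of the leader in the total budget.
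Our analysis uses the product form of the activation probabilities.
Whether the same ratios can be reached for more general submodular influence functions remains open.

\end{document}
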